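# A Square-Root Law for the Time Resolution of Ansatz-Free Lindbladian Learning at Bounded Qubit Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known protocols for learning a Lindbladian with $M$ unknown Pauli terms of arbitrary weight need, in the worst case, evolutions as short as $1/M$. The instances showing that this scale is necessary place a growing number of terms on every qubit. We determine the optimal scale when the coefficients are at most one and each qubit belongs to at most $d$ terms, for fixed $d\ge2$. Evolution times of order $1/\sqrt M$ suffice to learn all coefficients from product states and single-qubit measurements, without knowing the structure, at a polynomial cost whose exponent depends on $d$. Conversely, evolutions of duration at least $T$ require $\exp(\Omega(T\sqrt M))$ queries, even with known structure, quantum memory and control. We also show that a local bounded-degree Lindbladian with $s$ arbitrary additional terms can be learned at times of order $1/s$, independently of the system size. This second result is efficient with product probes when the structure is known. For unknown structure it uses polynomially many queries, given quantum memory.

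## I. Introduction

The Lindbladian of a device lists its interactions and its Markovian error mechanisms. Ivashkov et al. [1] showed that a Lindbladian with $M$ Pauli terms can be learned *in situ*, from uninterrupted evolutions, with no assumption on which terms occur. Later work reduced the cost and removed the sparsity assumption [2–4]. These protocols resolve the dynamics on the scale of the inverse norm of the whole generator, which is $1/M$ for extensive noise. A larger device therefore needs faster experiments. References [1, 2] single out this minimum evolution time, or *time resolution*, as a main open problem.

Two cases are understood. For general sparse generators, Ref. [1] proves that the exponent in $1/M$ is optimal, using generators that rapidly depolarize every qubit. For generators of constant locality and bounded strength per qubit, times independent of the system size suffice [5–8]. These guarantees deteriorate with the locality $k$. For example, Ref. [5] uses times of order $1/k$ and a number of queries exponential in $k$. For closed systems, longer times have been reached with interleaved control [9] and for random local models [10].

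This leaves open the case in which each qubit evolves at a bounded rate while some unknown terms are nonlocal. Is the time resolution then set by one qubit or by the whole device? We show that, at bounded qubit degree, it is the geometric mean of these two time scales.

At that scale a single run can contain order $\sqrt M$ quantum jumps, so the channel is far from the identity. We therefore do not extrapolate to $t=0$. We solve the equation of motion at a finite time, as is done in the Ehrenfest-based methods of Refs. [11, 12]. Our contributions are a proof that these equations remain well conditioned up to the optimal time, a way to find the unknown terms at that time, and a matching obstruction.

We write
$$
\mathcal L(\rho)=-i\sum_{p\ne0}h_p[\sigma_p,\rho]+\sum_{p,q\neq0}a_{pq}\Big(\sigma_p\rho\sigma_q-\tfrac12\{\sigma_q\sigma_p,\rho\}\Big), \tag{1}
$$
where the $\sigma_p$ are $n$-qubit Pauli strings, $a\succeq0$, and $|h_p|,|a_{pq}|\le1$.

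## II. Overview of Results

Each nonzero summand of Eq. (1) is a *component*. Its support is the union of the supports of its Pauli strings. Components with $p=q$ are *stochastic*. Hamiltonian and off-diagonal dissipative components are *coherent*. The learner knows three upper bounds:

- $M$ bounds the number of components.
- The *qubit degree* $d$ bounds the number of supports containing any one qubit.
- $\mathfrak d$ bounds the number of components overlapping any one coherent component, itself included.

We take $2\le\mathfrak d\le M\le dn$. The choice $\mathfrak d=M$ is always valid. One can also use the dual-graph degree of Ref. [1] plus one, or $dk$ if the coherent components are $k$-local.

A *product query* prepares a product Pauli eigenstate, applies $e^{t\mathcal L}$ once, and measures each qubit in a Pauli basis.

**Problem 1 (Learning at time resolution $\tau$).** Using only evolutions of duration at least $\tau$, estimate every coefficient in Eq. (1) to within $\varepsilon<1/4$, with probability at least $0.99$. Coefficients missing from the output are read as zero.

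**Learning at the square-root scale.** Our main result needs no bound on the weights and no lower bound on the nonzero coefficients.

**Result 1.** *Fix $d$. There is $c_d>0$ such that Problem 1 can be solved with $\tau=c_d/\sqrt{\mathfrak d}$. All times lie in $[\tau,2\tau]$ and are multiples of one step of size $\Omega(\tau/\log(M/\varepsilon))$. The following costs are achievable.*

1. *For unknown structure, the number of product queries and the classical time are*
$$n^{O_d(1)}(M/\varepsilon)^{O_d(\log M/\log\mathfrak d)}.$$
*In particular, time resolution $c_d/\sqrt M$ is always achievable at cost $(n/\varepsilon)^{O_d(1)}$.*
2. *Suppose a list of $\mathrm{poly}(n)$ components containing all coherent ones is given. Then $\widetilde O(n^{O_d(1)}/\varepsilon^2)$ product queries and time suffice for every $\mathfrak d$.*
3. *For unknown structure and every $\mathfrak d$, $\widetilde O(\mathrm{poly}(n)/\varepsilon^4)$ queries suffice with ancillas and quantum memory. No bound on the classical time is claimed here.*

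Part 2 covers local devices with unknown Pauli noise of arbitrary weight at constant time resolution, provided that the qubit degree is bounded.

**Optimality of the time resolution.** The square root cannot be improved.

**Result 2.** *Let $\mathfrak d\ge65$ and $R=\lfloor\sqrt{\mathfrak d/65}\rfloor$. There are two Lindbladians on fewer than $\mathfrak d^2$ qubits, with qubit degree two, at most $\mathfrak d$ components and weights below $\mathfrak d$, that have the same structure and the same dissipator. Their Hamiltonian coefficients differ by $1/2$, and*
$$\|e^{t\mathcal L}-e^{t\mathcal L'}\|_\diamond\le20e^{-Rt/2}\qquad(t\ge0).$$
*Learning at time resolution $T$ therefore takes at least $e^{RT/2}/30$ queries, even with ancillas, quantum memory and arbitrary operations between queries.*

For fixed $d\ge2$, the best time resolution that allows polynomially many queries on all instances thus lies between $\Omega(M^{-1/2})$ and $O(M^{-1/2}\log M)$. The exponent $-1/2$ is also optimal in $\mathfrak d$ and in the locality $k$.

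**Few nonlocal terms.** A single global Hamiltonian term on a local device can force $\mathfrak d\approx n$. Our last result shows that the local terms need not limit the time resolution.

**Result 3.** *Fix $k$ and $d$. Suppose that deleting at most $s\ge1$ arbitrary components leaves a $k$-local set of components of qubit degree at most $d$. Then Problem 1 can be solved with $\tau=c_{k,d}/s$ at the following costs.*

1. *If a set of components of this form containing the true ones is given, $\widetilde O(\mathrm{poly}(n,s)/\varepsilon^2)$ product queries and time suffice.*
2. *For unknown structure, $\widetilde O(\mathrm{poly}(n,s)/\varepsilon^4)$ queries suffice with ancillas and quantum memory.*

*For fixed $s$ and unknown structure, $(n/\varepsilon)^{O(\log n)}$ product queries suffice at a constant $\tau$ depending on $k,d,s$. No bound on the classical time is claimed for unknown structure.*

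*Conversely, for $s\ge3$ some instances need at least $e^{sT/8}/3$ queries at time resolution $T$.*

## III. Structure learning

We first find the large Pauli coefficients of evolved observables. As in Refs. [3, 4, 13], we prepare random basis states and record which bits flip. At our times a record is typically the sum of many errors, so a given Pauli string need not ever appear on its own.

Suppose that an evolved $\sigma_u$ has a large coefficient on $\sigma_{u+r}$. Positivity then forces the distribution of records to overlap its own translate by $r$. We show that this overlap contains a cluster concentrated around one string. Bitwise majorities of a few records recover that string and its translate, and their difference reveals $r$. Appendix C gives the proof, which uses the halving argument of online learning [16].

## IV. Coefficient learning

Let $F=e^{t\mathcal L^\dagger}$, so that $\dot F=\mathcal L^\dagger F$. For a trial generator with error $\Delta$, the data determine $\Delta F$. We show that $\Delta F$ is close to $\Delta$ on observables of low weight. Three facts produce the square root.

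First, stochastic components only damp Pauli strings, so they can be kept to all orders. Second, coherent components that contribute to one prescribed Pauli string must largely cancel each other. At most half of them can be chosen freely, and the expansion parameter becomes $t\sqrt{\mathfrak d}$. Third, stochastic errors affect coherent estimates with gain $t\mathfrak d\gg1$, but the reverse gain is only $t$. The round trip has gain $t^2\mathfrak d$, so the errors contract in a suitably weighted norm.

We then use an iteration with rounding, in the spirit of Refs. [7, 14]. Coefficients are read off by Fourier inversion on witness qubits, as in Refs. [1, 5, 15]. Appendices B and D contain the proofs.

Result 3 also uses the other ordering, $\dot F=F\mathcal L^\dagger$. Multiplying a local observable by a few distant Paulis makes it commute with all nonlocal terms. This determines all but $O(s)$ coefficients with no feedback from those terms (Appendix E).

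## V. Optimality of time resolution

One can make $M$ Pauli strings anticommute pairwise while using each qubit only twice. Their sum squares to $M$ times the identity, so it has a single transition frequency, of order $\sqrt M$. About $\sqrt M$ further strings, used as jumps, damp every mode that oscillates at this frequency. The surviving modes do not depend on the scale of the Hamiltonian.

This obstruction differs from the rapid mixing of Ref. [1]. At time $M^{-1/2}\log^2M$, every single-qubit observable has moved by only $o(1)$, yet the Hamiltonian can no longer be learned with polynomially many queries. Appendix F gives the proof.

## VI. Conclusion and Outlook

Bounded qubit degree permits quadratically longer evolutions in ansatz-free learning, and no more up to a logarithm. On a local device with few nonlocal terms, only the number of those terms matters.

We have not optimized the polynomial costs, whose exponents are large. It remains open whether part 1 of Result 1 can be made polynomial for every $\mathfrak d$, and whether Result 3 has a time-efficient version for unknown structure. We also do not know the optimal dependence on a growing qubit degree.

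## Appendix A: Notation

Pauli labels lie in $V=\mathbb F_2^{2n}$. The weight of $u$ is $|u|$, and $V_W$ is the set of labels supported in $W\subseteq[n]$. The sign $\psi_p(u)$ is defined by $\sigma_p\sigma_u=\psi_p(u)\sigma_u\sigma_p$. We put $\langle A,B\rangle=2^{-n}\mathrm{tr}(A^\dagger B)$. The *entries* of a superoperator $\Psi$ are
$$\Psi[r,u]=\langle\sigma_{u+r},\Psi(\sigma_u)\rangle .$$

Write $\mathcal L^\dagger=\sum_bc_bA_b$ as a sum over components, and let $F_t=e^{t\mathcal L^\dagger}$. The *shift* $r_b$ is $p$ for a Hamiltonian component and $p+q$ for a dissipative one. It vanishes exactly for stochastic components. In the two cases, respectively,
$$
A_b(\sigma_u)=i\big(1-\psi_p(u)\big)\sigma_p\sigma_u,\qquad
A_b(\sigma_u)=\Big(\psi_p(u)-\frac{1+\psi_{p+q}(u)}2\Big)\sigma_q\sigma_p\sigma_u. \tag{A1}
$$
So $A_b(\sigma_u)$ is a multiple of $\sigma_{u+r_b}$ of modulus at most $2$. It vanishes when $\sigma_u$ commutes with the strings of $b$, and in particular when their supports are disjoint. Each $A_b$ is a combination of *sandwich maps* $O\mapsto\sigma_qO\sigma_p$ with total absolute coefficient at most $2$.

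The components that avoid a set $W$ form a Lindbladian, because their coefficients $a_{pq}$ form a principal submatrix of $a$.

**Measuring entries.** Prepare a uniformly random state from a product eigenbasis of $\sigma_{u+r}$, evolve, and measure $\sigma_u$. The outcome times the input eigenvalue is a sign with mean $F_t[r,u]$. Hence $O(\alpha^{-2}\log(1/\delta))$ product queries estimate one entry to within $\alpha$, with failure probability $\delta$.

The statements about quantum memory use the following known result, and nothing else does.

**Fact 1** ([17, 18]). *Joint measurements on $O((n+\log(1/\delta))/\alpha^4)$ copies of the Choi state of a channel estimate all its entries to within $\alpha$, with probability $1-\delta$.*

**Lemma 1 (Differentiation).** *Let $|f^{(j)}|\le2\,j!\,\varrho^{-j}$ for all $j$ on an interval of length $\varrho$. Values with error at most $\alpha$ at $2J+1$ equally spaced nodes spanning the interval determine $f'$ at the midpoint to within $(2\cdot4^{-J}+4J^2\alpha)/\varrho$.*

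*Proof.* Differentiate the interpolating polynomial at the central node. The bias is a divided difference of order $2J+1$ times the product of the distances to the other nodes. It is at most $2\varrho^{-2J-1}(\varrho/2)^{2J}$. With step $h=\varrho/(2J)$, the node with index $j\ne0$ has weight of modulus $(J!)^2/\big(|j|h\,(J-j)!\,(J+j)!\big)\le1/h$. The central weight is zero. ∎

## Appendix B: Bounds on Lindbladian dynamics

Set $w=2d+4$ and $K=4dw$. Let $\lambda(r)=1$ for $r\neq0$ and $\lambda(0)=\mathfrak d^{-1/2}$. Throughout this appendix $|u|\le w$, so at most $dw$ components meet $u$.

A sequence of components is *connected* if each of its members meets $u$ or an earlier member. Let $N_\ell(r,u)$ count the connected sequences of $\ell$ coherent components of $\mathcal L$ whose shifts sum to $r$.

**Lemma 2 (Pairing).** *For $\ell\ge1$, $N_\ell(r,u)\le\ell!\,\lambda(r)K^\ell\mathfrak d^{(\ell-1)/2}$.*

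*Proof.* It suffices to count the underlying multisets and multiply by $\ell!$. Start a list with the root $u$, and move the members of the multiset to it one at a time. The sum $r'$ of the shifts still unlisted is determined by $r$ and the list. There are two kinds of step.

- *Forced step, $r'\ne0$.* Some unlisted member contains the first qubit of the support of $r'$. List one such member. There are at most $d$ possibilities.
- *Free step, $r'=0$.* By connectedness, some list entry meets an unlisted member. Call the earliest such entry the parent, and list a member that meets it. There are at most $dw$ possibilities if the parent is the root, and at most $\mathfrak d$ otherwise.

Coherent shifts are nonzero, so every free step is followed by a forced step. If $r\neq0$, the first step is also forced, and there are at most $(\ell-1)/2$ free steps. If $r=0$, the first step is free with the root as parent, and there are at most $(\ell-2)/2$ other free steps.

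The positions of successive parents are nondecreasing, so they can be specified in at most $\binom{2\ell-1}{\ell}\le4^\ell$ ways. Fix them. The possible lists are then the leaves of a tree in which the product of the branching numbers along any path is at most $(dw)^\ell\lambda(r)\mathfrak d^{(\ell-1)/2}$. Such a tree has at most that many leaves. ∎

Split $\mathcal L^\dagger=\mathcal D+\mathcal V$ into its stochastic and coherent parts. Then $\mathcal D\sigma_v=-\gamma(v)\sigma_v$ with $0\le\gamma(v)\le2d|v|$. Expand $F_t=e^{t\mathcal D}+\sum_{\ell\ge1}F_t^{(\ell)}$ as a Dyson series in $\mathcal V$. For complex $t$ with $\operatorname{Re}t\ge0$, every damping factor has modulus at most one, and only connected sequences contribute. With $\zeta=2K|t|\sqrt{\mathfrak d}$, Lemma 2 gives
$$
|F_t^{(\ell)}[r,u]|\le\frac{(2|t|)^\ell}{\ell!}N_\ell(r,u)\le\lambda(r)\,\mathfrak d^{-1/2}\zeta^\ell. \tag{B1}
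$$

For $\Delta=\sum_b\Delta_bA_b$, define $\|\Delta\|_*=\max_b|\Delta_b|/\lambda(r_b)$.

**Lemma 3 (Contraction).** *Suppose that $\Delta$ involves only components of $\mathcal L$, that $t\ge0$, and that $\zeta\le1/2$. Then for every $r$,*
$$\big|(\Delta F_t-\Delta)[r,u]\big|\le19K\zeta\,\lambda(r)\|\Delta\|_*.$$

*Proof.* Normalize $\|\Delta\|_*=1$. There are three contributions.

First, $\Delta(e^{t\mathcal D}-1)$ contributes $\Delta[r,u]\,(e^{-t\gamma(u)}-1)$. Its modulus is at most $2dw\lambda(r)\cdot2dwt\le K\zeta\lambda(r)$.

Second, apply the coherent part of $\Delta$ after $F_t^{(\ell)}$. This extends a connected sequence by one member, so the contribution is at most
$$2\,\frac{(2t)^\ell}{\ell!}N_{\ell+1}(r,u)\le2K(\ell+1)\zeta^\ell\lambda(r).$$

Third, apply the stochastic part of $\Delta$ after $F_t^{(\ell)}$. If $F_t^{(\ell)}[r,u]\neq0$, then $r$ is a sum of $\ell$ coherent shifts, so at most $dw+\ell\mathfrak d$ components meet $u+r$. Each stochastic coefficient of $\Delta$ is at most $\mathfrak d^{-1/2}$. By Eq. (B1), the contribution is at most
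$$2(dw+\ell\mathfrak d)\,\mathfrak d^{-1}\zeta^\ell\lambda(r)\le K(\ell+1)\zeta^\ell\lambda(r).$$

Add the three bounds, using $\sum_{\ell\ge1}(\ell+1)\zeta^\ell\le6\zeta$. ∎

## Appendix C: Structure learning

**Proposition 1 (Finding the large entries).** *There is $\tau_d\in(0,1/2)$ such that the following holds for $\tau\le\tau_d$, $t\le2\tau$ and $\alpha<1/2$. Let $\mathcal L$ have qubit degree at most $d$ and at most $M$ components. With probability $1-\delta$, product queries yield a list containing every $r$ such that $|F_t[r,u]|\ge\alpha$ for some $u$. The list size, the number of queries and the time are at most $\mathrm{poly}(n,\log(1/\delta))\,\alpha^{-O(m)}$, where*
$$m=O_d\big(1+\log M/\log(1/\tau)\big).$$

Write $e^{t\mathcal L}(\rho)=\sum_{p,q}\chi_{pq}\sigma_p\rho\sigma_q$, and let $x(p)\in\mathbb F_2^n$ be the bit-flip part of $p$. Prepare a uniformly random computational basis state, evolve, measure in the same basis, and add the input to the output. By Pauli orthogonality, the result has the law
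$$\mu(y)=\sum_{p:\,x(p)=y}\chi_{pp}.$$

Let $\mathcal G$ be the set of labels $p$ with $h_p\ne0$ or $a_{pp}\ne0$. Since $a\succeq0$, it contains every label occurring in $\mathcal L$. We have $|\mathcal G|\le M$, and at most $d$ labels of $\mathcal G$ act on any qubit.

A *cylinder* $C\subseteq\mathbb F_2^n$ fixes the bits in a set $W$. Let $D(C)$ be the least number of labels in $\mathcal G$ whose bit-flip parts sum to an element of $C$, and put $D(C)=\infty$ if there is no such sum.

**Lemma 4.** $\mu(C)\le\sum_{\ell\ge D(C)}(2d|W|t)^\ell/\ell!$.

*Proof.* Expand $e^{t\mathcal L}$ in the at most $d|W|$ components that meet $W$. The remaining components generate channels acting trivially on $W$. The term of order $\ell$ therefore maps a state to an operator of trace norm at most $(2d|W|t)^\ell/\ell!$.

On $W$, each insertion multiplies the state by at most two strings from $\mathcal G$, counting both sides together. An outcome in $C$ needs at least $D(C)$ strings on each side. Only orders $\ell\ge D(C)$ contribute. ∎

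Set $\kappa=\log(4d)/\log(3/2)$ and $\vartheta=(8ed\kappa\tau)^{1/(2\kappa)}$. Choose $\tau_d$ so that $\vartheta\le\min\{1/16,\tau^{1/(4\kappa)}\}$ for all $\tau\le\tau_d$. Call two qubits *equivalent* if the same labels of $\mathcal G$ flip them. There are at most $(M+1)^d$ classes. By Lemma 4 with $W=[n]$, every string in the support of $\mu$ is constant on each class.

**Lemma 5 (Clusters).** *Let $0\le\nu\le\mu$ have total mass at least $\theta>0$. There are a cylinder $C$ with $\nu(C)\ge\theta^2$ and a string $z$, constant on each class, such that $\nu(y_j\ne z_j\mid C)\le\vartheta$ for every $j$.*

*Proof.* Let $\pi$ be the law of $\sum_px(p)$, where each $p\in\mathcal G$ is included independently with probability $1/(4d)$. Prescribing the inclusion of the at most $d|W|$ labels that meet $W$ shows that
$$\pi(C)\ge(4d)^{-D(C)}(3/4)^{|W|}. \tag{C1}$$
In particular, $\nu(C)>0$ implies $\pi(C)>0$, by Lemma 4.

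Start with $W=\emptyset$. Given $C$, let $z_j$ be the more likely value of $y_j$ under $\pi(\cdot\mid C)$, with ties resolved as $0$. This string is constant on classes. If some $j$ has $\nu(y_j\neq z_j\mid C)>\vartheta$, then $j\notin W$. In that case add the constraint $y_j\ne z_j$ to $C$ and repeat.

The process stops after at most $n$ steps. At that point $\nu(C)\ge\theta\vartheta^{|W|}$ and $\pi(C)\le2^{-|W|}$. Comparing with Eq. (C1) gives $|W|\le\kappa D(C)$. If $W$ is empty we are done. Otherwise Lemma 4 and $\ell!\ge(\ell/e)^\ell$ give
$$\mu(C)\le\sum_{\ell\ge D(C)}(4ed\kappa\tau)^\ell\le(8ed\kappa\tau)^{D(C)}\le\vartheta^{2|W|}.$$
Since $\nu(C)\le\mu(C)$, we get $\vartheta^{|W|}\ge\theta$. Hence $\nu(C)\ge\theta^2$. ∎

*Proof of Proposition 1.* Suppose $|F_t[r,u]|\ge\alpha$. This entry is a sum of the $\chi_{p,p+r}$ with unit phases. Positivity of $\chi$ and the Cauchy–Schwarz inequality give
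$$\alpha\le\sum_y\sqrt{\mu(y)\,\mu(y+x(r))}.$$
By Cauchy–Schwarz again, $\nu(y)=\min\{\mu(y),\mu(y+x(r))\}$ has mass at least $\theta=\alpha^2/2$. Take $C$ and $z$ from Lemma 5.

Let $m$ be the least odd integer with $(M+1)^d\vartheta^{m/4}\le1/2$. The bitwise majority of $m$ samples from $\nu(\cdot\mid C)$ differs from $z$ on a given class with probability at most $2^m\vartheta^{m/2}\le\vartheta^{m/4}$. It therefore equals $z$ with probability at least $1/2$.

Since $\nu\le\mu$, the majority of $m$ samples from $\mu$ equals $z$ with probability at least $\theta^{2m}/2$. The same holds for $z+x(r)$, because $\nu$ is invariant under this translation. At most $2\theta^{-2m}$ strings are this likely, so $O(\theta^{-2m}\log(\theta^{-2m}/\delta))$ independent majorities contain them all with probability $1-\delta/2$. The pairwise sums of these majorities then contain $x(r)$ for every relevant $r$.

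Repeat the procedure in the $X$ basis to obtain the phase-flip parts, and output the Cartesian product of the two lists. ∎

## Appendix D: Coefficient learning

**Lemma 6 (Sparse Fourier inversion).** *Let $f=\sum_p\xi_p\psi_p$ have at most $S$ nonzero coefficients, where $S\ge1$. Given $\beta$ and the values $f(u)$ for $|u|\le2S$ with error at most $\beta$, one can estimate all $\xi_p$ to within $3\beta$ in time $n^{O(S)}$. All-zero data give all-zero estimates.*

*Proof.* The average of $f(u)\psi_p(u)$ over $u\in V_W$ is $\xi_W(p)=\sum_{p':\,p'|_W=p|_W}\xi_{p'}$. For $|W|\le2S$ the data give an estimate $\tilde\xi_W(p)$ with error at most $\beta$. Every $p$ has a set $W_p$ of at most $S$ qubits that separates it from all other labels in the support of $\xi$. For $W\supseteq W_p$ we have $\xi_W(p)=\xi_p$.

To generate candidates, try every $W$ with $|W|\le S$ and every pattern on $W$. Extend the pattern to each $j\notin W$ by the letter that maximizes $|\tilde\xi_{W\cup\{j\}}|$. If $|\xi_p|>2\beta$, the pattern $p|_{W_p}$ extends to $p$. Report zero for all noncandidates.

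For a candidate $p$, find $W$ with $|W|\le S$ such that $|\tilde\xi_{W\cup W'}(p)-\tilde\xi_W(p)|\le2\beta$ for all $|W'|\le S$, and report $\tilde\xi_W(p)$. The set $W_p$ passes this test. For any set that passes, taking $W'=W_p$ bounds the error by $3\beta$. ∎

**Corollary 1.** *Fix $r$. The entries $\mathcal L^\dagger[r,u]$ for $|u|\le w$, given with error at most $\beta$, determine all coefficients of shift $r$ to within $3\beta$, in time $n^{O(d)}$.*

*Proof.* For $r\neq0$, the function $f(u)=\langle\sigma_r\sigma_u,\mathcal L^\dagger\sigma_u\rangle$ equals $\mathcal L^\dagger[r,u]$ up to a known phase. At most $d$ components have shift $r$, so by Eq. (A1), $f$ has at most $d+2$ Fourier coefficients. For $p\notin\{0,r\}$, the coefficient $\xi_p$ is $a_{p,p+r}$ up to a known phase. Also $h_r=(\xi_0-\xi_r)/(2i)$. Apply Lemma 6.

For $r=0$ and each label $e$ of weight one,
$$\tfrac12\big(\mathcal L^\dagger[0,u]-\mathcal L^\dagger[0,u+e]\big)=\sum_{p:\,\psi_p(e)=-1}a_{pp}\psi_p(u)$$
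has at most $d$ terms. Every $p\ne0$ anticommutes with some such $e$. Apply Lemma 6 for each $e$, and read $a_{pp}$ from the first $e$ that anticommutes with $p$. ∎

*Proof of Result 1.* Take $c_d=\min\{\tau_d,1/(1368K^2)\}$. Let $F$ and $\dot F$ denote $F_t$ and its derivative at $t=3\tau/2$. At this time $19K\zeta\le1/24$. Put
$$\alpha=\frac{\varepsilon}{24(2M+1)\sqrt{\mathfrak d}}.$$

**Data.** Let $|u|\le w$. By Eq. (B1), $|F_t[r,u]|\le2$ whenever $\operatorname{Re}t\ge0$ and $|t|\le3\tau$. By Cauchy's estimate, Lemma 1 applies on $[\tau,2\tau]$ with $\varrho=\tau$. Choose $J=O(\log(M/\varepsilon))$ with $4^{-J}\le\alpha\tau/4$, and let $\alpha'=\alpha\tau/(8J^2)$. The nodes are multiples of $\tau/(2J)$.

At each node, run Proposition 1 with threshold $\alpha'$. Measure the entries with listed $r$ and $|u|\le w$ to within $\alpha'$, and set the others to zero. With probability $0.99$, this gives sparse tables $\tilde F$ and $\tilde F_1$ that agree with $F$ and $\dot F$ to within $\alpha$, for all $r$ and all $|u|\le w$.

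**Iteration.** We maintain a number $\eta$ and an estimate $\widehat{\mathcal L}^\dagger$ with three properties. It involves only components of $\mathcal L$, its coefficients have modulus at most one, and $\Delta=\mathcal L^\dagger-\widehat{\mathcal L}^\dagger$ satisfies $\|\Delta\|_*\le\eta$. Start with $\widehat{\mathcal L}^\dagger=0$ and $\eta=\sqrt{\mathfrak d}$.

While $\eta>\varepsilon$, compute the entries with $|u|\le w$ of
$$G=\widehat{\mathcal L}^\dagger+\tilde F_1-\widehat{\mathcal L}^\dagger\tilde F.$$
With exact tables, $\dot F=\mathcal L^\dagger F$ would give $G=\mathcal L^\dagger+(\Delta F-\Delta)$. The table errors change each entry by at most $(2M+1)\alpha\le\lambda(r)\eta/24$. By Lemma 3,
$$\big|G[r,u]-\mathcal L^\dagger[r,u]\big|\le\lambda(r)\eta/12 .$$

Corollary 1 now estimates every coefficient of shift $r$ to within $\lambda(r)\eta/4$. Replace estimates of modulus at most $\lambda(r)\eta/4$ by zero, and project the others onto the unit disc. This removes every false component and leaves errors of at most $\lambda(r)\eta/2$. The three properties therefore hold with $\eta/2$ in place of $\eta$. After $O(\log(M/\varepsilon))$ rounds, all errors are at most $\varepsilon$.

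**Cost.** Only shifts with $G[r,\cdot]\neq0$ need processing. Their number is at most $M+1$ times one more than the number of tabulated shifts. Since $\log(1/\tau)\ge\frac12\log\mathfrak d$, Proposition 1 gives the bound in part 1.

For part 2, let $\mathcal R$ consist of zero and the shifts of the listed components. Process only $r\in\mathcal R$. This needs only entries with shifts in $\mathcal R+\mathcal R$, which are measured directly. For part 3, obtain the tables from Fact 1. ∎

## Appendix E: Few nonlocal terms

Let $\mathcal A=\mathcal A_0\sqcup\mathcal A_1$ be a set of at most $M=dn+s$ components. Here $\mathcal A_0$ is $k$-local with qubit degree at most $d$, and $|\mathcal A_1|\le s$. Implicit constants depend on $k$ and $d$. Define
$$\Lambda^W_{pq}(\Psi)=4^{-|W|}\sum_{u\in V_W}\langle\sigma_q\sigma_u\sigma_p,\Psi(\sigma_u)\rangle .$$

Call a map *$W$-simple* if it has the form $(O\mapsto\sigma_{q'}O\sigma_{p'})\otimes\Theta$, where $p',q'\in V_W$ and $\Theta$ acts outside $W$ and contracts the operator norm. By Pauli orthogonality, $\Lambda^W_{pq}$ vanishes on such a map unless $(p|_W,q|_W)=(p',q')$. In that case it has modulus at most one.

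**Lemma 7 (Stability).** *From $\mathcal A$ one can efficiently construct two families $\mathcal T_1,\mathcal T_2$ of $O(Ms)$ functionals, each an average of entries with unit phases, with the following property. Let $\mathcal L$ be a Lindbladian as in Eq. (1) with components in $\mathcal A$, and let $F=F_t$ with $t\le2c_{k,d}/s$. Let $\Delta=\sum_{b\in\mathcal A}\Delta_bA_b$ satisfy $|f(F\Delta)|\le\beta$ for $f\in\mathcal T_1$ and $|f(\Delta F)|\le\beta$ for $f\in\mathcal T_2$. Then $\max_b|\Delta_b|=O(Ms^2\beta)$.*

*Proof.* For $|W|=O(s)$, expand $F$ in the at most $d|W|+s$ components that meet $W$, and split each into sandwich maps. The other components generate unital completely positive maps outside $W$. The terms of positive order have total weight at most $e^{2(d|W|+s)t}-1$. So for small enough $c_{k,d}$,

> ($*$) $F-1$ is a combination of $W$-simple maps with total absolute weight at most $1/2$.

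**Step 1: most local coefficients.** For a set $B$ of qubits, let $N(B)$ be the union of $B$ with all supports from $\mathcal A_0$ that meet $B$. The *syndrome* of a label records its commutation signs with the at most $2s$ labels occurring in $\mathcal A_1$. It is a linear function of the label.

Choose a set $B_1$ of at most $2s$ qubits on which every attainable syndrome is attained. Choose a set $B_2$ of at most $2s$ qubits outside $N(B_1)$ on which every syndrome attainable outside $N(B_1)$ is attained. Put $E=N(B_1)\cup N(B_2)$, so that $|E|=O(s)$.

Call $b\in\mathcal A_0$ *regular* if $W_b=N(\operatorname{supp}b)$ avoids $E$. For regular $b$ and $u\in V_{W_b}$, pick $e_i\in V_{B_i}$ with the same syndrome as $u$, for $i=1,2$. Each
$$v\in\{u+e_1,\;u+e_2,\;e_1+e_2\}$$
has trivial syndrome, so $\mathcal A_1$ annihilates $\sigma_v$. Let $\Delta_0$ be the part of $\Delta$ in $\mathcal A_0$. Then $\Delta\sigma_v=\Delta_0\sigma_v=\sum_{v'\in U}y_{v'}\sigma_{v'}$. Here $U$ is a known set of $O(s)$ labels supported in $W=N(\operatorname{supp}v)$, and $|W|=O(s)$.

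Put the functionals $\Psi\mapsto\langle\sigma_{v'},\Psi\sigma_v\rangle$, for $v'\in U$, into $\mathcal T_1$. The image of a string of $U$ under a $W$-simple map overlaps at most one string of $U$. So ($*$) gives $\|y\|_1\le|U|\beta+\frac12\|y\|_1$, and $\|y\|_1=O(s\beta)$.

Let $Q(v)=\Delta_0(\sigma_v)\sigma_v$. No component of $\mathcal A_0$ meets two of $u,e_1,e_2$. By Eq. (A1), $Q$ is additive on these three labels, so
$$2Q(u)=Q(u+e_1)+Q(u+e_2)-Q(e_1+e_2).$$
Thus $\Delta_0[r,u]=O(s\beta)$ for all $r$ and all $u\in V_{W_b}$.

Let $(p,q)\neq(0,0)$ be supported in $\operatorname{supp}b$. Any sandwich map of $\Delta_0$ that agrees with $(p,q)$ on $W_b$ comes from a component meeting $b$, so it is supported in $W_b$. Hence $\Lambda^{W_b}_{pq}(\Delta_0)$ is exactly the sandwich coefficient $\xi_{pq}$ of $\Delta_0$. The coefficient $\Delta_b$ is $\xi_{pq}$ for a dissipative component and $(\xi_{0p}-\xi_{p0})/(2i)$ for a Hamiltonian one. Therefore $\Delta_b=O(s\beta)$.

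**Step 2: the remaining coefficients.** Only $O(s)$ components of $\mathcal A$ are not regular. Let $\Delta_1$ be their part of $\Delta$, and let $P$ be the set of sandwich pairs they involve. Choose $W$ of size $O(s)$ on which distinct pairs in $P$ have distinct restrictions. Put $\mathcal T_2=\{\Lambda^W_{pq}:(p,q)\in P\}$.

The sandwich coefficients of $\Delta_1$ are $\xi'_{pq}=\Lambda^W_{pq}(\Delta_1)$. A $W$-simple map contributes to at most one functional of $\mathcal T_2$, and it stays $W$-simple up to a phase when composed with a sandwich map. So ($*$) gives
$$\sum_{(p,q)\in P}\big|\Lambda^W_{pq}(\Delta_1F-\Delta_1)\big|\le\tfrac12\|\xi'\|_1.$$
By Step 1, the regular components contribute $O(Ms\beta)$ to each $\Lambda^W_{pq}(\Delta F)$. Hence $\|\xi'\|_1\le2|P|\,(\beta+O(Ms\beta))=O(Ms^2\beta)$. ∎

*Proof of the upper bounds in Result 3.* The $j$th derivative of any entry of $F_t$ is at most $(2M)^j$ in modulus. Lemma 1 therefore applies on $[\tau,\tau+\varrho]$ with $\varrho=\min\{\tau,1/(2M)\}$. Let $F$ and $\dot F=F\mathcal L^\dagger=\mathcal L^\dagger F$ be taken at the midpoint.

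For part 1, sample entries to estimate the following to within $\alpha$: each $f(\dot F)$, each $f(FA_b)$ with $f\in\mathcal T_1$, and each $f(A_bF)$ with $f\in\mathcal T_2$. The true coefficients satisfy the resulting linear equations to within $(M+1)\alpha$. Convex programming finds coefficients in the unit disc that satisfy them to within $2(M+1)\alpha$. The error $\Delta$ then meets the hypothesis of Lemma 7 with $\beta=3(M+1)\alpha$. It suffices to take $\alpha=\Theta(\varepsilon/(Ms)^2)$.

For part 2, use Fact 1 to estimate all entries of $F$ and $\dot F$ to within $\alpha$. Output any Lindbladian $\mathcal L'$ of the promised class whose $F'$ and $\dot F'$ match the estimates to within $2\alpha$. For $\Delta=\mathcal L^\dagger-\mathcal L'^\dagger$,
$$\Delta F=\dot F-\dot F'-\mathcal L'^\dagger(F-F'),\qquad F\Delta=\dot F-\dot F'-(F-F')\mathcal L'^\dagger.$$
All entries of both maps are $O(M\alpha)$. Apply Lemma 7 to the union of the two structures, which has parameters $k,2d,2s$.

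This last argument uses only entries $[r,u]$ with $|u|=O(s)$. Indeed, for the labels $v$ of Step 1, $\mathcal L'^\dagger\sigma_v$ consists of strings of weight $O(s)$. For fixed $s$ the total qubit degree $d+s$ is constant. Proposition 1 and direct measurement then supply these entries at a constant $\tau$, using $(n/\varepsilon)^{O(\log n)}$ product queries. ∎

## Appendix F: Optimality of time resolution

*Proof of Result 2.* **Construction.** Put one qubit on each edge of the complete graph with $64R^2+R\le\mathfrak d$ vertices. Let $G_i$ act on the edge $\{i,j\}$ as $X$ if $i<j$ and as $Z$ if $i>j$. Each qubit belongs to two of these strings. Any two strings share exactly one qubit, so they anticommute. Therefore
$$\Gamma=\frac1{8R}\sum_{i\le64R^2}G_i$$
satisfies $\Gamma^2=I$ and anticommutes with each of the remaining $R$ strings. For $h\in\{1/2,1\}$, put $\omega=8Rh\ge4R$ and
$$\mathcal L_h(\rho)=-i\omega[\Gamma,\rho]+\sum_{j>64R^2}(G_j\rho G_j-\rho).$$
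Every nonzero Hamiltonian coefficient equals $h$.

**Unravelling.** Jumps occur as a Poisson process $n_t$ of rate $R$, with independent uniform indices. Moving a jump past the Hamiltonian evolution reverses the sign of $\Gamma$. A trajectory thus applies $e^{-i\omega\phi_t\Gamma}$ and then its jumps, where $\phi_t=\int_0^t(-1)^{n_{t'}}dt'$ is the telegraph process [19].

Let $\Pi_\pm=(I\pm\Gamma)/2$, and let $\mathcal J$ be the channel that applies one uniformly random jump. Then
$$
e^{t\mathcal L_h}(\rho)=\sum_{N\ge0}\mathcal J^N\Big(\Pr[n_t=N]\sum_\pm\Pi_\pm\rho\Pi_\pm+g_N\,\Pi_+\rho\Pi_-+\bar g_N\,\Pi_-\rho\Pi_+\Big),
$$
where $g_N=\mathbb E\big[\mathbf 1_{n_t=N}\,e^{-2i\omega\phi_t}\big]$. Only the last two terms depend on $h$. Their total diamond norm is at most $2\sum_N|g_N|$.

**Decay.** Split $g(z)=\sum_Ng_Nz^N$ into its even and odd parts. This pair starts at $(1,0)$ and evolves in $t$ under the matrix
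$$-R\,I+\begin{pmatrix}-2i\omega&zR\\ zR&2i\omega\end{pmatrix}.$$
With $\Omega=2\omega\sqrt{1-z^2R^2/(4\omega^2)}$, exponentiating gives
$$g(z)=e^{-Rt}\Big(\cos\Omega t+\frac{zR-2i\omega}{\Omega}\sin\Omega t\Big).$$

On $|z|=2$ we have $|\Omega-2\omega|\le2R^2/\omega\le R/2$. Hence $|\operatorname{Im}\Omega|\le R/2$ and $|zR-2i\omega|/|\Omega|\le4/3$, so $|g(z)|\le\frac73e^{-Rt/2}$. Cauchy's estimate gives $\sum_N|g_N|\le\frac{14}3e^{-Rt/2}$. The two channels therefore differ by at most $\frac{56}3e^{-Rt/2}\le20e^{-Rt/2}$ in diamond norm.

**Queries.** Replace the queries one at a time. After $N$ queries of duration at least $T$, the final states under the two hypotheses differ by at most $20Ne^{-RT/2}$ in trace norm. A learner with $\varepsilon<1/4$ distinguishes the hypotheses, and success probability $2/3$ already requires a trace-norm difference of $2/3$. Thus $N\ge e^{RT/2}/30$. ∎

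*Proof of the lower bound in Result 3.* This uses the mixing mechanism of Ref. [1]. Choose the largest $j$ with $4^j-1\le s$, so that $4^j>s/4$. Take all nonidentity Paulis on $j$ qubits as jumps, with a common rate $\gamma\in\{1/2,1\}$.

The generator is $\gamma4^j(\mathcal P-\mathrm{id})$, where $\mathcal P$ completely depolarizes these qubits. The evolution is $\mathcal P+e^{-\gamma4^jt}(\mathrm{id}-\mathcal P)$. For $t\ge T$, the two channels differ by at most $2e^{-sT/8}$ in diamond norm. The same replacement argument gives $N\ge e^{sT/8}/3$. ∎
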